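\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of the Weighted Clustering Classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who must choose a clustering algorithm may ask whether reweighting the data can change its output. Ackerman, Ben-David, Br\^anzei and Loker classified the classical algorithms by their answer to this question. The heart of their work is a description of the data on which ratio-cut and average-linkage ignore weights.

We give a short, self-contained proof of the classification and of both descriptions. For ratio-cut, one exchange of two points replaces a case analysis with three different constructions. For average-linkage, the necessary condition follows from one inequality between averages over fixed sets. The original statement for average-linkage needs a correction when distances are tied, and we prove a sharp corrected form.
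\end{abstract}

\section{Introduction}

Clustering algorithms can disagree completely on the same data, so users need simple properties that tell them apart. Ackerman, Ben-David, Br\^anzei and Loker~\cite{ABBL} proposed to compare algorithms by their response to weights on the points. Some methods, such as $k$-means, respond on every data set. Others, such as single-linkage, never do. Ratio-cut and average-linkage lie in between, and most of the work in~\cite{ABBL} goes into determining when these two respond.

Both methods are built from weighted averages, and a weighted average over a fixed set can be pushed towards any one of its terms. We arrange the proofs so that little else is needed.

For ratio-cut, the proof in~\cite{ABBL} distinguishes three ways in which a clustering can lack the required structure. Each has its own competing clustering and its own estimate: one moves a point, one merges two clusters and splits a third, and one rebuilds a pair of clusters. We use a single competitor, in which all clusters but one are singletons. The two costs being compared tend to sums that differ in one term, and the resulting inequality covers all three cases. It also identifies the clusterings that are optimal for all weights when singleton clusters are present, a case excluded from the necessary condition in~\cite{ABBL}.

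For average-linkage, we compare two merging clusters with the whole of their complement. These three sets do not depend on the weights, so we need not follow the run of the algorithm as the weights change. Finally, one lemma accounts for all six weight-sensitive methods in the classification.

We prove every entry of the classification \cite[Table~1]{ABBL}, and the ratio-cut theorem \cite[Theorem~4.1]{ABBL} in full. The average-linkage theorem \cite[Theorem~5.1]{ABBL} cannot be proved exactly as printed, because its ``only if'' direction fails for the points $0,2,3,6$ on the line. We prove its ``if'' direction on all data, its ``only if'' direction whenever no point is equidistant from two others, and a sharp substitute on all data. The supplementary results of~\cite{ABBL} on heuristics are not treated here.

\subsection{Related Work}

Invariance under duplication of points was introduced by Fisher and Van Ness~\cite{fisher}, who noted that single-linkage and complete-linkage have this property. The categories, the classification and the clusterability conditions used below are those of~\cite{ABBL}. So is the device of making a few points much heavier than the rest, including the use of three heavy points for average-linkage and of a heavy set for $k$-means. Our numbering and comparisons refer to the arXiv text of~\cite{ABBL}, which has the simplest earlier proofs of the two characterizations that we know.

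Nice clusterings are the strictly separated clusterings of Balcan, Blum and Vempala~\cite{balcan}, who showed that single-linkage finds them. The corresponding fact for average-linkage is \cite[Lemma~5]{ABBL}. More recently, Dreveton, Grossglauser, Kuroda and Thiran~\cite{dreveton} characterized the linkage update rules that find every nice cluster.

The main new steps here are the exchange in Lemma~\ref{exchange} and the passage to the complement in Lemma~\ref{complement}. Lemmas~\ref{perfect}, \ref{heavy} and~\ref{siblings} condense arguments from~\cite{ABBL}, and the last of them also handles ties.

\section{Preliminaries}

Throughout, $X$ is a set of $n\ge 3$ points. A \emph{weight function} $w$ assigns a positive real number to each point, and $w(A)=\sum_{a\in A}w(a)$. A \emph{data set} is $X$ together with a symmetric function on pairs of distinct points, either a \emph{dissimilarity} $d>0$ or a \emph{similarity} $s\ge0$. We put $d(x,x)=0$.

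A \emph{$k$-clustering} is a partition of $X$ into $k$ non-empty clusters, where $1<k<n$. We write $x\not\sim_C y$ when $C$ places $x$ and $y$ in different clusters. A \emph{dendrogram} is a rooted tree with leaf set $X$ in which each inner node has two children. Each node is identified with the set of leaves below it, called a \emph{cluster}, and dendrograms with the same clusters are regarded as equal.

Given a weighted data set, a \emph{partitional} algorithm returns a $k$-clustering for a prescribed $k$, and a \emph{hierarchical} algorithm returns a dendrogram. Unless we say otherwise, ties may be broken by any rule.

\begin{definition}[Range]
The \emph{range} of an algorithm on a data set is the set of its outputs as $w$ runs over all weight functions. For a partitional algorithm, $k$ is held fixed.
\end{definition}

For $g\in\{d,s\}$ and disjoint non-empty sets $A,B\subseteq X$, let
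\[
\bar g(A,B)=\sum_{a\in A}\sum_{b\in B}\frac{w(a)}{w(A)}\,\frac{w(b)}{w(B)}\,g(a,b).
\]
The coefficients are positive and sum to $1$. Hence, if $a\in A$ and $b\in B$ are fixed and the weights vary,
\begin{equation}\label{limit}
\bar g(A,B)\to g(a,b)\qquad\text{whenever}\qquad \frac{w(a)}{w(A)}\to1\ \text{ and }\ \frac{w(b)}{w(B)}\to1.
\end{equation}

\section{Basic Categories}

\begin{definition}[Categories~\cite{ABBL}]
An algorithm is \emph{weight-robust} if its range has one element on every input, and \emph{weight-sensitive} if its range has more than one element on every input. It is \emph{weight-considering} if inputs of both kinds exist.
\end{definition}

Table~\ref{summary} is the classification to be proved. Its last row is immediate: these four methods are defined by minima and maxima of dissimilarities, so they never consult the weights, provided that their tie-breaking does not. Sections~\ref{partitional} and~\ref{hierarchical} establish the other two rows.

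\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Partitional} & \textbf{Hierarchical}\\
\hline
\textbf{Weight sensitive} & $k$-means, min-sum, & Ward's method,\\
 & $k$-median, $k$-medoids & bisecting $k$-means\\
\hline
\textbf{Weight considering} & ratio-cut & average-linkage\\
\hline
\textbf{Weight robust} & min-diameter, $k$-center & single-linkage, complete-linkage\\
\hline
\end{tabular}
\caption{The classification of Ackerman, Ben-David, Br\^anzei and Loker.}
\label{summary}
\end{table}

\section{Partitional Methods}\label{partitional}

We treat ratio-cut first, and then the four weight-sensitive objectives together.

\subsection{Ratio-Cut Clustering}

Ratio-cut returns a $k$-clustering $P$ that minimizes
\[
\cost(P)=\frac12\sum_{B\in P}\frac1{w(B)}\sum_{b\in B,\;u\notin B}s(u,b)\,w(u)\,w(b).
\]
Summing over $u$ on the outside gives
\begin{equation}\label{cost}
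2\cost(P)=\sum_{u\in X}w(u)\sum_{B\in P:\;u\notin B}\bar s(\{u\},B).
\end{equation}
Thus each point pays, in proportion to its weight, for its average similarity to each of the other $k-1$ clusters.

A clustering is \emph{perfect} if every within-cluster similarity exceeds every between-cluster similarity. It is \emph{separation-uniform} if all between-cluster similarities are equal. Let $\lambda$ be the least similarity between two distinct points.

\begin{lemma}\label{exchange}
Suppose that a $k$-clustering $C$ has minimum cost for every weight function. If $x\not\sim_C y$, $z\ne x$, and $\{z\}$ is not a cluster of $C$, then $s(x,y)\le s(x,z)$.
\end{lemma}

\begin{proof}
We may assume $z\ne y$. Choose a set $T$ consisting of one point from each cluster that does not contain $x$, with $y\in T$ and $z\notin T$. This is possible because $\{z\}\notin C$. Let $T'=(T\setminus\{y\})\cup\{z\}$, and let $P$ consist of the $k-1$ singletons of $T'$ and the set $X\setminus T'$, which contains $x$.

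Give weight $1$ to $x$, weight $\eps$ to the points of $T$, and weight $\eps^2$ to all others. As $\eps\to0$, only the term $u=x$ survives in~\eqref{cost}, since the averages are bounded. By~\eqref{limit},
\[
2\cost(C)\to\sum_{t\in T}s(x,t)\qquad\text{and}\qquad 2\cost(P)\to\sum_{t\in T'}s(x,t).
\]
Since $\cost(C)\le\cost(P)$ for every $\eps$, cancelling the common terms leaves $s(x,y)\le s(x,z)$.
\end{proof}

\begin{lemma}\label{perfect}
A perfect, separation-uniform $k$-clustering $C$ is the unique $k$-clustering of minimum cost, for every weight function.
\end{lemma}

\begin{proof}
By~\eqref{cost}, every $k$-clustering $P$ has $2\cost(P)\ge(k-1)\lambda\,w(X)$, with equality exactly when all pairs separated by $P$ have similarity $\lambda$. By hypothesis, the pairs of similarity $\lambda$ are precisely those separated by $C$. So $C$ attains the bound. Any other $k$-clustering splits a cluster of $C$, and therefore does not.
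\end{proof}

\begin{theorem}\label{ratio}
Consider ratio-cut on a data set $(X,s)$ with $1<k<n$.
\begin{enumerate}
\item If there is a perfect, separation-uniform $k$-clustering, then the range has one element.
\item Suppose that the range contains a clustering $C$ without singleton clusters. If $C$ is not separation-uniform, or if some within-cluster similarity is smaller than some between-cluster similarity, then the range has more than one element.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{perfect}. For part 2, suppose that the range is $\{C\}$, and put $m(x)=\min_{z\ne x}s(x,z)$. By Lemma~\ref{exchange} and symmetry,
\[
m(x)=s(x,y)=m(y)\qquad\text{whenever }x\not\sim_C y.
\]
Two points of one cluster can be compared with the same point outside it, so $m$ is constant, with value $\lambda$. Hence every between-cluster similarity equals $\lambda$, which excludes both alternatives.
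\end{proof}

This contains \cite[Theorem~4.1]{ABBL}, whose second part assumes that $C$ is neither perfect nor separation-uniform.

To see that ratio-cut is weight-considering, take $k=2$ and let $s$ be $1$ on the edges of a graph and $0$ elsewhere. Part 1 applies to two disjoint edges. On the four-vertex path with unit weights, cutting the middle edge costs $1/2$, cutting an end edge costs $2/3$, and cutting several edges costs at least $1$. The optimum has no singletons and is not separation-uniform, so part 2 applies.

The following two remarks are not needed for the classification.

\paragraph{Ties.}
The second alternative in part 2 cannot be relaxed to ``$C$ is not perfect''. (This is the wording of \cite[Lemma~2]{ABBL}, whose proof uses the strict inequality.) In the union of two disjoint three-vertex paths, the components form the only $2$-clustering of cost $0$, whatever the weights. This clustering is not perfect, since the ends of each path have similarity $0$.

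\paragraph{Singletons.}
The inequalities of Lemma~\ref{exchange} are also sufficient for $C$ to be optimal under all weights, with or without singleton clusters. Indeed, for any $P$, the inner sum of~\eqref{cost} at $u=x$ is a weighted mean of the sums $\sum_{t\in T}s(x,t)$, where $T$ takes one point from each cluster not containing $x$. For $P=C$, no point outside $T\cup\{x\}$ forms a singleton cluster, so the inequalities say that each such $T$ consists of $k-1$ points least similar to $x$. Thus $C$ minimizes every inner sum.

\subsection{$K$-Means and Related Objectives}

The $k$-means and min-sum costs of a partition $P$ are, respectively,
\[
\sum_{B\in P}\;\sum_{\{x,y\}\subseteq B}\frac{w(x)\,w(y)}{w(B)}\,d(x,y)^2
\qquad\text{and}\qquad
\sum_{B\in P}\;\sum_{\{x,y\}\subseteq B}w(x)\,w(y)\,d(x,y).
\]
The first is the usual pairwise form of the weighted sum of squared distances to the centers of mass. An \emph{exemplar-based} method chooses a set $T\subseteq X$ of $k$ centers to minimize $\sum_{x\notin T}w(x)f(\min_{t\in T}d(x,t))$, for a fixed function $f:(0,\infty)\to(0,\infty)$, and assigns each point to a nearest center. Both $k$-median and $k$-medoids have this form.

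A partition \emph{separates} $S\subseteq X$ if no cluster contains two points of $S$. A partitional algorithm is \emph{weight-separable} if, on every input and for every $S$ with $2\le|S|\le k$, some weight function makes its output separate $S$.

\begin{lemma}\label{heavy}
Give weight $1$ to the points of $S$ and a sufficiently small weight $\eps$ to all others. For $k$-means and min-sum, every partition that separates $S$ is cheaper than every partition that does not. For an exemplar-based method, every set of centers that contains $S$ is cheaper than every set that does not.
\end{lemma}

\begin{proof}
In each cost, a term indexed by a point outside $S$, or by a pair with such a point, is $O(\eps)$; for $k$-means this uses $w(x)\le w(B)$ for $x\in B$. Every other term is bounded below by a positive constant; for $k$-means this uses $w(B)\le n$. The candidates claimed to be cheaper are exactly those with no term of the second kind, and there are only finitely many candidates.
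\end{proof}

\begin{theorem}\label{separable}
The $k$-means, min-sum and exemplar-based methods are weight-separable and weight-sensitive.
\end{theorem}

\begin{proof}
If $|S|\le k$, then some $k$-clustering separates $S$ and some set of $k$ centers contains $S$. Lemma~\ref{heavy} therefore gives separability. To change a given output, let $S$ be two points from one of its clusters.
\end{proof}

\section{Hierarchical Algorithms}\label{hierarchical}

A linkage algorithm begins with the partition into singletons and merges two \emph{current} clusters at each step. We consider two such algorithms, and also the divisive methods, which work from the root down.

\subsection{Average Linkage}

Average-linkage merges a \emph{closest} pair of current clusters, that is, a pair $A,B$ minimizing $\bar d(A,B)$.

\begin{definition}[Nice]
A dendrogram is \emph{nice} if $d(x,y)<d(x,z)$ whenever one of its clusters contains $x$ and $y$ but not $z$. It is \emph{weakly nice} if the same holds with $\le$ in place of $<$.
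\end{definition}

In~\cite{ABBL} the strict inequality is required of every clustering that appears in the dendrogram. This is equivalent, since a cluster other than a leaf or the root can be completed to such a clustering by singletons.

\begin{theorem}\label{average}
Consider average-linkage on $(X,d)$, and let $\mathcal D$ be a dendrogram of $X$.
\begin{enumerate}
\item If $\mathcal D$ is nice, then the range is $\{\mathcal D\}$ under every tie-breaking rule.
\item The range is $\{\mathcal D\}$ under some tie-breaking rule if and only if $\mathcal D$ is weakly nice.
\end{enumerate}
In particular, if no point is equidistant from two others, then the range has one element if and only if $(X,d)$ has a nice dendrogram.
\end{theorem}

Parts 1 and 2 follow from the next two lemmas. Under the hypothesis of the last assertion, the two notions of niceness coincide.

\begin{lemma}\label{siblings}
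Fix a weight function. If $\mathcal D$ is nice, every run of average-linkage outputs $\mathcal D$. If $\mathcal D$ is weakly nice, some run does.
\end{lemma}

\begin{proof}
Suppose that all current clusters belong to $\mathcal D$, as they do at the start. Merging two siblings of $\mathcal D$ preserves this, and a run that merges only siblings outputs $\mathcal D$.

Let $A,B$ be current clusters that are not siblings. They lie in different children of their lowest common ancestor, and one of them, say $A$, does not fill its child. That child then contains another current cluster $A'$. Averaging $d(a,a')\le d(a,b)$ over $A\times A'\times B$ gives
\[
\bar d(A,A')\le\bar d(A,B).
\]
If $\mathcal D$ is nice, the inequality is strict, so every closest pair is a pair of siblings. If $\mathcal D$ is weakly nice, choose a closest pair whose lowest common ancestor has fewest points. It is a pair of siblings, since $A,A'$ have a smaller common ancestor than $A,B$.
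\end{proof}

\begin{lemma}\label{complement}
If, for every weight function, some run of average-linkage outputs $\mathcal D$, then $\mathcal D$ is weakly nice.
\end{lemma}

\begin{proof}
Let a cluster of $\mathcal D$ contain distinct points $x,y$ but not $z$. Let $A\ni x$ and $B\ni y$ be the children of the lowest common ancestor of $x$ and $y$, and put $Z=X\setminus(A\cup B)$, so that $z\in Z$. When $A$ and $B$ merge, $Z$ is a union of current clusters $Z_j$, each with $\bar d(A,B)\le\bar d(A,Z_j)$. Since $\bar d(A,Z)$ is a weighted mean of the $\bar d(A,Z_j)$,
\[
\bar d(A,B)\le\bar d(A,Z)\qquad\text{for every weight function.}
\]
Give $x,y,z$ weight $1$ and let all other weights tend to $0$. By~\eqref{limit}, $d(x,y)\le d(x,z)$.
\end{proof}

Two subsets of the line show that average-linkage is weight-considering. The set $\{0,1,3\}$ has a nice dendrogram. On $\{0,3,4,7\}$, the first merge forms $\{3,4\}$, which is then joined by $0$ if $w(3)>w(4)$ and by $7$ if $w(3)<w(4)$.

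\paragraph{Ties.}
The last assertion of Theorem~\ref{average} appears in \cite[Theorem~5.1]{ABBL} with no hypothesis on ties, and in that form it is false. On $\{0,2,3,6\}$ the first merge forms $A=\{2,3\}$, and for all weights
\[
\bar d(A,\{0\})<3<\bar d(A,\{6\})<d(0,6).
\]
The second merge therefore always forms $\{0,2,3\}$, and the range has one element under every tie-breaking rule. This output is not nice, because $d(3,0)=d(3,6)$. By part 1, no other dendrogram is nice either.

\subsection{Ward's Method and Divisive Algorithms}

Ward's method~\cite{ward} performs the merge whose resulting partition has the least $k$-means cost. Given a partitional algorithm $\mathcal P$, the \emph{$\mathcal P$-divisive} algorithm splits $X$ in two using $\mathcal P$ and recurses on the parts. Bisecting $k$-means is the case in which $\mathcal P$ is $k$-means.

\begin{theorem}
Ward's method is weight-sensitive. So is the $\mathcal P$-divisive algorithm for every weight-separable $\mathcal P$, and in particular bisecting $k$-means.
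\end{theorem}

\begin{proof}
Let $S$ be a pair of sibling leaves in some output. Since $n\ge3$, it suffices to find weights for which only the root contains $S$. For a divisive algorithm, take weights that make the first split separate $S$; for $k$-means they exist by Theorem~\ref{separable}. For Ward's method, take the weights of Lemma~\ref{heavy}. While at least three clusters remain, some merge keeps $S$ separated, and by that lemma such a merge is chosen.
\end{proof}

\section{Conclusion}

We have proved the classification in Table~\ref{summary}, together with the conditions under which its two weight-considering methods ignore weights. For both methods, an output that survives every weighting satisfies an inequality between averages over fixed sets, and concentrating the weights turns this into an inequality on three points. Such limits give only weak inequalities. The two examples with ties show that strict ones cannot be had in general.

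\begin{thebibliography}{9}

\bibitem{ABBL}
M.~Ackerman, S.~Ben-David, S.~Br\^anzei, and D.~Loker.
\newblock Weighted clustering.
\newblock arXiv:1109.1844. Conference version in {\em Proceedings of AAAI}, 26(1):858--863, 2012.

\bibitem{balcan}
M.-F. Balcan, A.~Blum, and S.~Vempala.
\newblock A discriminative framework for clustering via similarity functions.
\newblock In {\em STOC}, pages 671--680, 2008.

\bibitem{dreveton}
M.~Dreveton, M.~Grossglauser, D.~Kuroda, and P.~Thiran.
\newblock Hierarchical linkage clustering beyond binary trees and ultrametrics.
\newblock arXiv:2511.18056, 2025.

\bibitem{fisher}
L.~Fisher and J.~Van Ness.
\newblock Admissible clustering procedures.
\newblock {\em Biometrika}, 58:91--104, 1971.

\bibitem{ward}
J.~H. Ward, Jr.
\newblock Hierarchical grouping to optimize an objective function.
\newblock {\em Journal of the American Statistical Association}, 58(301):236--244, 1963.

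\end{thebibliography}

\end{document}
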